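# On the size of closed linear certificates of the Orbit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

De Oliveira, Prevosto, Habermehl and Bensalem showed that every negative instance of the Orbit Problem with an integer matrix has a closed semialgebraic certificate. This paper shows that, in dimension $d$, the certificate set can be chosen closed, inductive and defined by the signs of $O(d)$ affine functions, and that $d$ are sometimes needed. Suppose moreover that some left-eigenvector, whose eigenvalue is neither $0$ nor a root of unity, does not vanish on the initial vector. Then a union of $O((d\log d)^{1/3})$ half-spaces with algebraic coefficients suffices, and it can be computed in polynomial time. The exponent $1/3$ is optimal among closed inductive linear certificates.

## 1 Introduction

The usual proof that a loop avoids a bad state is an inductive invariant. Invariants made of linear inequalities are the easiest for a prover to handle, provided that there are few inequalities. For general linear programs, even the existence of a polyhedral invariant is undecidable [10]. For a single linear transformation, existence is much better understood, and one can ask how small an invariant can be.

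**The Kannan-Lipton Orbit Problem.** The input is a matrix $A\in\mathcal M_d(\mathbb Q)$ and vectors $X,Y\in\mathbb Q^d$, and the question is whether $A^nX=Y$ for some $n\ge 0$. Kannan and Lipton solved it in polynomial time [8]. Fijalkow et al. [6] determined which negative instances have a semialgebraic invariant.

De Oliveira et al. [1] obtain certificates from left-eigenvectors. For complex eigenvalues they first lift $A$ to dimension $O(d^2)$, which gives quadratic certificates [1, Theorem 1]. They conclude that every negative instance with an integer matrix has a closed semialgebraic certificate [1, Theorem 4].

The closest later work is [5], which decides whether a closed semilinear invariant exists. For an expanding eigenvalue it uses the outside of a polygon, as we do. The mere existence of linear certificates for integer matrices can be extracted from that analysis, and we do not claim it as new. To our knowledge, no bound on their size in terms of $d$ alone was known. For rational matrices there is none, even when $d=2$.

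We say that an instance satisfies **(H)** if $\varphi X\neq0$ for some left-eigenvector $\varphi$ whose eigenvalue is neither $0$ nor a root of unity. For example, (H) holds whenever $A$ is diagonalizable and the orbit is infinite.

| Negative instance, integer matrix | In general | Under (H) |
|---|---|---|
| [1], [6] | semialgebraic certificate | quadratic certificate |
| [5] | linear certificate | linear certificate |
| This paper: upper bound | $O(d)$ | $O((d\log d)^{1/3})$ |
| This paper: worst-case lower bound | $d$ | $\Omega(d^{1/3})$ |

**Table 1.** Closed certificates. The bounds count the affine functions defining the certificate set.

Our contributions are as follows.

- For a class of rational matrices and the target $0$, one left-eigenvector gives a smallest closed linear certificate (Theorem 1).
- For integer matrices under (H), a well-chosen left-eigenvector gives, in polynomial time, a certificate made of $O((d\log d)^{1/3})$ half-spaces (Theorem 2).
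- Some of these instances have no closed linear certificate of size less than $c\,d^{1/3}$ (Theorem 3).
- For integer matrices without (H), the worst-case size is $\Theta(d)$ (Theorem 4).

Dimitrov's solution of the Schinzel–Zassenhaus conjecture [2], used as a black box, would give $O(\sqrt d)$ in Theorem 2. To reach the exponent $1/3$, we adapt his method so that it controls the modulus and the argument of an eigenvalue together.

## 2 Setting

We write $\mathcal O(A,X,Y)$ for an instance. All instances are negative: $A^nX\ne Y$ for all $n\geq 0$. An *integer instance* is one with $A\in\mathcal M_d(\mathbb Z)$.

▶ **Definition 1.** A *$\lambda$-left-eigenvector* is a nonzero row vector $\varphi\in\mathbb C^d$ with $\varphi A=\lambda\varphi$. The eigenvalue $\lambda$ is *visible* if $\varphi X\neq0$ for some such $\varphi$.

The left eigenspace of $\lambda$ has a basis over $\mathbb Q(\lambda)$, so the Galois conjugates of a visible eigenvalue are visible.

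▶ **Definition 2.** A *certificate* is a pair $(N,P)$, with *index* $N\in\mathbb N$ and *set* $P\subseteq\mathbb R^d$, such that
$$A^nX\neq Y\ \ (n<N),\qquad A^NX\in P,\qquad AP\subseteq P,\qquad Y\notin P.$$
A set is *linear of size at most $k$* if membership in it is determined by the signs ($<0$, $=0$, $>0$) of $k$ real affine functions. A certificate is closed, linear, or of size at most $k$ if its set is.

**Remarks.** Unlike [1, Definition 3], we require $AP\subseteq P$. Our certificates are thus certificates in the sense of [1], and adding the first $N$ points of the orbit to $P$ gives an invariant in the sense of [5, 6]. These $N$ points do not count towards the size. Our lower bounds allow any index, any real coefficients and any Boolean structure.

A closed linear set is the union of the closures of its sign cells. It is therefore a finite union of closed convex polyhedra, and its linear images are closed.

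## 3 Linear invariants by left-eigenvectors

### 3.1 Smallest certificate sets of the rational Orbit Problem

▶ **Definition 3.** For $|\lambda|>1$, let $\kappa(\lambda)$ be the least number of sides of a convex polygon $K\subset\mathbb C$ with $0$ in its interior and $K\subseteq\lambda K$. For $0<|\lambda|<1$, let $\kappa(\lambda)=\kappa(1/\lambda)$. Let $\rho_n(t)$ be the distance from $t\in\mathbb R$ to the fractions of denominator at most $n$.

Such polygons underlie Karpelevich's theorem [9]. Verbeken and Ginis [11] show that $\kappa(\lambda)$ has order $(|\lambda|-1)^{-1/3}$ along a fixed badly approximable angle. We need only the following coarse form of this theory, which we prove directly.

▶ **Property 1.** Let $\lambda=e^{\delta+2\pi it}$ with $\delta>0$.

1. If $|t-a/q|\le n\delta$ with $1\le q\le n$, and $m\ge26n$ is a multiple of $q$, then the regular $m$-gon $K$ centred at $0$ satisfies $K\subseteq\lambda K$. Hence $\rho_n(t)\le n\delta$ implies $\kappa(\lambda)\le27n$.
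2. If $\kappa(\lambda)\le k$, then $\rho_{2k}(t)\le k\delta$.

**Proof.** 1. Let $\eta=2\pi(t-a/q)$ and $\eta'=\min(|\eta|,\pi/m)$. Rotation by $2\pi a/q$ preserves $K$. Rotation by $-\eta$ sends the vertices of $K$ into $sK$, where
$$s=\frac{\cos(\pi/m-\eta')}{\cos(\pi/m)}\le1+|\eta|\tan\frac\pi m\le1+2\pi n\delta\cdot\frac4m\le e^\delta .$$
Thus $\lambda^{-1}K\subseteq K$.

2. Let $z_j$ be the vertices of a polygon $K\subseteq\lambda K$ as in Definition 3, with at most $k$ sides. Put $g(\omega)=\log\max_j\operatorname{Re}(z_je^{-i\omega})$. The inclusion gives $g(\omega+2\pi t)-g(\omega)\le\delta$. This difference has mean zero, so its $L^1$ norm over a period is at most $4\pi\delta$.

By Dirichlet's theorem there are $q\le2k$ and $a$ with $\alpha:=2\pi|qt-a|\le\pi/k$. The triangle inequality gives
$$\|g(\cdot+\alpha)-g\|_1\le4\pi q\delta .$$

Let $l_j$ be the length of the arc on which $z_j$ attains the maximum. On this arc $g''\le-1$. So $g(\cdot+\alpha)-g$ has derivative at most $-\alpha$ on a subarc of length $(l_j-\alpha)_+$. These lengths sum to at least $2\pi-k\alpha\ge\pi$, whence
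$$\|g(\cdot+\alpha)-g\|_1\ge\frac\alpha4\sum_j(l_j-\alpha)_+^2\ge\frac{\alpha\pi^2}{4k}.$$
Comparing the two bounds gives $|t-a/q|\le8k\delta/\pi^2\le k\delta$. ◀

▶ **Property 2.** Let $\varphi$ be a $\lambda$-left-eigenvector. Suppose that $|\lambda|>1$ and $\varphi X\ne0$, or that $0<|\lambda|<1$ and $\varphi Y\neq0$. Then there is a closed linear certificate of size at most $\kappa(\lambda)$.

**Proof.** Let $K$ attain $\kappa(\lambda)$. In the first case take $P=\{v:\varphi v\notin R\operatorname{int}K\}$ with $R$ large. In the second take $P=\{v:\varphi v\in\varepsilon K\}$ with $\varepsilon$ small. These sets are stable under $A$ and exclude $Y$. The orbit enters them because $\varphi A^nX=\lambda^n\varphi X$. ◀

**Example.** The $4\times4$ example of [1] has an eigenvalue $\lambda\approx1.439+2.712i$, for which [1] uses a quadratic form with ten monomials. Since $|\lambda|>2$, an equilateral triangle satisfies $K\subseteq\lambda K$, and three linear inequalities suffice.

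We now show that, in a typical situation, neither non-convex shapes nor combinations of eigenvectors do better.

▶ **Lemma 1.** Let $\lambda=e^{\delta+2\pi it}$ with $\delta>0$ and $t\notin\mathbb Q$. Let $P\subseteq\mathbb C\setminus\{0\}$ be a nonempty closed linear set of size at most $k$ with $\lambda P\subseteq P$. Then $k\ge\kappa(\lambda)$.

**Proof.** The nonconstant functions defining $P$ vanish on at most $k$ lines. Take a thin open sector around a direction parallel to none of them. For large $r$, all signs are constant on the part $\Sigma$ of this sector where $|z|>r$. The orbit of a point of $P$ meets $\Sigma$, so $\Sigma\subseteq P$. Finitely many of the sets $\lambda^n\Sigma$, $n\geq0$, cover all sufficiently large $z$.

Thus $Q=\mathbb C\setminus P$ is a bounded neighbourhood of $0$, and $Q\subseteq\lambda Q$. Its closed convex hull is a polygon $K\subseteq\lambda K$. Each vertex of $K$ lies on at least two of the lines, and each line contains at most two vertices. So $K$ has at most $k$ vertices. ◀

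Call a real matrix *spiralling* if it has no eigenvalue of modulus $1$, its eigenvalues of modulus $>1$ are non-real, and no quotient of two distinct eigenvalues of modulus $>1$ is a root of unity.

▶ **Theorem 1.** Let $A$ be spiralling, and let $P\not\ni0$ be a nonempty closed linear set of size at most $k$ with $AP\subseteq P$. Then $k\ge\kappa(\lambda)$ for some eigenvalue $\lambda$ with $|\lambda|>1$.

Consequently, if such eigenvalues exist and are all visible, the least size of a closed linear certificate of $\mathcal O(A,X,0)$ is exactly $\min_{|\lambda|>1}\kappa(\lambda)$.

**Proof.** The second statement follows from the first and Property 2.

Let $E^u$ be the real invariant subspace belonging to the eigenvalues of modulus $>1$. In $\mathbb R^d/E^u$ every orbit tends to $0$. The image of $P$ there is closed, nonempty and stable, so it contains $0$. Hence $P\cap E^u\neq\emptyset$. Restricting to $E^u$, we may assume that all eigenvalues have modulus $>1$. We argue by induction on the dimension. In dimension $0$ no such $P$ exists.

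Let $C$ be the set of $w$ such that $v+\mathbb R_{\ge0}w\subseteq P$ for some $v$. It is the union of the recession cones of the polyhedra composing $P$, and $AC\subseteq C$. As $P$ is unbounded, $C\neq\{0\}$.

*The cone $C$ contains an invariant plane.* Take $0\ne w\in C$. Keeping the dominant terms of $A^nw$, we get
$$n^{-j}r^{-n}A^nw=\sum_{\lambda\in\Lambda}(\lambda/r)^nw_\lambda+o(1).$$
Here $\Lambda$ is a nonempty set of eigenvalues of modulus $r$, closed under complex conjugation, and the $w_\lambda$ are eigenvectors with $w_{\bar\lambda}=\overline{w_\lambda}$. Put
$$W=\Big\{\sum c_\lambda w_\lambda: c_{\bar\lambda}=\overline{c_\lambda}\Big\},\qquad U=r^{-1}A|_W,\qquad S=C\cap W.$$
Along some sequence $n\to\infty$ we have $U^n\to\mathrm{Id}$. Since $C$ is a closed cone, this gives $\sum w_\lambda\in S$ and $US=S$.

Let $W^*\subset W$ be the set where all $c_\lambda\neq0$. Take $v\in W^*$ and a nonzero linear form $\ell$ on $W$. Then $\ell(U^nv)$ is a nonzero linear recurrence in which no quotient of distinct roots is a root of unity. By the Skolem–Mahler–Lech theorem it has finitely many zeros. The boundary of $S$ in $W$ is $U$-stable and lies in finitely many linear hyperplanes, so it misses $W^*$.

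Now $W^*$ is connected, dense in $W$, and meets $S$. Hence $S=W$. In particular $C$ contains a plane $E\cong\mathbb C$ on which $A$ is multiplication by some $\lambda\in\Lambda$.

*If $P\cap E\ne\emptyset$,* Lemma 1 applies to $P\cap E$, because $\lambda/\bar\lambda$ is not a root of unity.

*If $P\cap E=\emptyset$,* let $f_1,\dots,f_k$ define $P$, with linear parts $\ell_i$. Call $w\in E$ *generic* if $\ell_i(A^nw)\neq0$ for all $n\ge0$ and all $i$ with $\ell_i|_E\ne0$. This excludes only countably many lines, and $Aw$ is generic when $w$ is. For generic $w$ put
$$P_w=\{v: v+sw\in P\text{ for all large }s\}.$$
This is the union of the sets $\Pi+\mathbb Rw$, over the polyhedra $\Pi$ composing $P$ whose recession cone contains $w$. So it is closed and nonempty. Also $AP_w\subseteq P_{Aw}$ and $0\notin P_w$.

If $\ell_i|_E\neq0$, the eventual sign of $f_i(v+sw)$ does not depend on $v$. Therefore $P_w$ is determined by the signs of those $f_i$ that are constant along $E$. In particular there are finitely many distinct sets $P_w$. Their union descends to a nonempty, closed, stable set of size at most $k$ in the quotient by $E$, and it avoids $0$. The induction hypothesis concludes. ◀

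**Remark.** Take $A=\frac{1+\varepsilon}5\left(\begin{smallmatrix}4&-3\\3&4\end{smallmatrix}\right)$ with rational $\varepsilon>0$, $X\neq0$ and $Y=0$. By Theorem 1 and Property 1(2), the least size tends to infinity as $\varepsilon\to0$. The integrality assumption below therefore cannot be dropped.

### 3.2 Small certificates for the integer Orbit Problem

By Property 1, we want an eigenvalue with $\delta\ge\rho_n(t)/n$. The right-hand side can be as large as $1/(2n^2)$, but it is much smaller on average.

▶ **Lemma 2.** There is an absolute constant $c_0>0$ such that, for all $n\ge1$,
$$c_0\frac{\log n}{n^2}\le\int_0^1\rho_n\le\frac{2(1+\log n)}{n^2}.$$

**Proof.** The integral is a quarter of the sum of the squared gaps between consecutive Farey fractions of order $n$. Consecutive fractions with denominators $q\le q'$ are at distance $1/(qq')$, and $q+q'>n$. So the gap is at most $2/(qn)$. Modulo $1$ there are $\phi(q)\le q$ reduced fractions of denominator $q$, each bordering two gaps. This gives the upper bound.

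The gap to the right of a reduced fraction $a/q$ is at least $1/(qn)$. The lower bound follows from $\sum_{q\le n}\phi(q)/q^2\sim6\pi^{-2}\log n$. ◀

We show that only this average matters. An *envelope* of a finite subset of $\mathbb C^*$ is a $1$-Lipschitz function $h:\mathbb R/2\pi\mathbb Z\to[0,\infty)$ such that $\log|\beta|\le h(\arg\beta)$ for every $\beta$ in the subset. We write $\bar h$ for its mean.

Dimitrov's proof uses Dubinin's bound $4^{-1/n}\max|\beta_j|$ for the logarithmic capacity of a union of $n$ segments $[0,\beta_j]$ [3]. The next lemma replaces the maximum by a mean, at the cost of worse constants.

▶ **Lemma 3.** Let $h$ be an envelope of $\beta_1,\dots,\beta_n$, and let $H=\bigcup_j[0,\beta_j]$. Then
$$\log\operatorname{cap}H\le7\bar h-\frac\pi{20n}.$$

**Proof.** Use coordinates $z=e^{s+i\theta}$. For large $S$ put $\mathcal D(u,v)=\iint_{s<S}\nabla u\cdot\nabla v\,ds\,d\theta$ and $\mathcal D(u)=\mathcal D(u,u)$. Let $\gamma=\log\operatorname{cap}H$, and let $G$ be the Green function of the complement of $H$ with pole at infinity. It vanishes on $H$ and is harmonic elsewhere, with $G=s-\gamma+O(e^{-s})$ and $\partial_sG=1+O(e^{-s})$.

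Suppose that $u$ is Lipschitz on $\mathbb C$, vanishes on $H$, and equals $s$ for large $s$. Green's formula gives $\mathcal D(u,G)=2\pi S$ and $\mathcal D(G)=2\pi(S-\gamma)+o(1)$. From $\mathcal D(u-G)\ge0$ we obtain
$$2\pi\gamma\le\mathcal D(u)-2\pi S+o(1)\qquad(S\to\infty).\tag{1}$$

Let $a(\theta)$ be the distance from $\theta$ to the nearest $\arg\beta_j$. Define
$$u_0=\max\big(0,\min(s,\,2s-2h(\theta))\big),\qquad b=\max\big(0,\,a(\theta)-|s-h(\theta)|\big).$$
Both functions vanish on $H$ and near $z=0$, so $u=u_0+b/10$ is admissible in (1).

The gradient of $u_0$ is $0$ for $s<h$, is $(2,-2h')$ for $h<s<2h$, and is $(1,0)$ for $s>2h$. The support of $b$ has area $2\int a$, and $|\nabla b|^2\le5$. Therefore
$$\mathcal D(u_0)\le2\pi S+6\int h,\qquad\mathcal D(b)\le10\int a,$$
$$\mathcal D(u_0,b)=\iint_{s>h}\partial_sb+\iint_{h<s<2h}(1,-2h')\cdot\nabla b\le-\int a+5\int h.$$
It follows that $\mathcal D(u)\le2\pi S+7\int h-\frac1{10}\int a$.

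The arguments of the $\beta_j$ cut the circle into at most $n$ arcs, of lengths $l_j$. Hence $\int a=\frac14\sum l_j^2\ge\pi^2/n$. Substituting in (1) proves the lemma. ◀

▶ **Property 3.** Let $\lambda\neq0$ be an algebraic integer of degree $d$ that is not a root of unity. Every envelope $h$ of its conjugates satisfies $d\,\bar h>1/2000$.

**Proof.** Apart from the use of Lemma 3, we follow [2].

Suppose first that $\mathbb Q(\lambda^2)\ne\mathbb Q(\lambda)$. Then $\lambda^2$ has degree $d/2$, and the conjugates of $\lambda$ are stable under negation. So $h(\theta/2)+h(\theta/2+\pi)$ is an envelope of the conjugates of $\lambda^2$, with mean $2\bar h$. We conclude by induction on $d$.

Now suppose that $\mathbb Q(\lambda^2)=\mathbb Q(\lambda)$, and let $\lambda_1,\dots,\lambda_d$ be the conjugates. The function
$$F(z)=\prod_i(1-\lambda_i^2/z)^{1/2}(1-\lambda_i^4/z)^{1/2}$$
is analytic outside $H=\bigcup_i[0,\lambda_i^2]\cup[0,\lambda_i^4]$. Its expansion at infinity lies in $\mathbb Z[[1/z]]$ by [2, Proposition 2.2].

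The function $F$ is not rational. Indeed, the $\lambda_i^2$ are distinct, so rationality would force $\lambda_1^2=\lambda_j^4$ for some $j$. Then $\lambda$ would have Weil height zero, and would be a root of unity.

The Pólya–Bertrandias theorem [2, Theorem 4] says that a series in $\mathbb Z[[1/z]]$ is rational if it continues analytically to the connected complement of a compact set of capacity $<1$. Hence $\operatorname{cap}H\ge1$.

The function $\theta\mapsto\max\{m\,h(\omega):m\in\{2,4\},\ m\omega\equiv\theta \bmod 2\pi\}$ is an envelope of the $2d$ numbers $\lambda_i^2,\lambda_i^4$. Bounding the maximum by the sum, its mean is at most $(4+16)\bar h$. Lemma 3 gives $0\le140\bar h-\pi/(40d)$. So $d\bar h\ge\pi/5600>1/2000$. ◀

▶ **Theorem 2.** Every integer instance satisfying (H) has a certificate whose set is
$$P=\Big\{v:\ \bigvee_{j=0}^{m-1}\operatorname{Re}\big(e^{2\pi ij/m}\varphi v\big)\ge R\Big\},\qquad m=O\big((d\log d)^{1/3}\big).$$
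Here $\varphi$ is an algebraic left-eigenvector of $A$, $R$ is an integer, and the implied constant is absolute. The certificate can be computed in polynomial time, and its index is polynomial in the input length.

**Proof.** Let $n$ be the least positive integer with $n^3\ge8000\,d(1+\log n)$, so that $n=O((d\log d)^{1/3})$. The function
$$h(\theta)=\frac{\rho_n(\theta/2\pi)}n+\frac1{4000d}$$
is $1$-Lipschitz, and $\bar h\le1/(2000d)$ by Lemma 2.

The eigenvalue given by (H) is an algebraic integer of degree at most $d$. By Property 3, $h$ is not an envelope of its conjugates. So one of them, $\lambda=e^{\delta+2\pi it}$, satisfies
$$\delta>\frac{\rho_n(t)}n+\frac1{4000d}.\tag{2}$$

This conjugate is visible, so it has a left-eigenvector with $\varphi X=1$. Take $m\in[26n,27n]$ as in Property 1(1), and an integer $R$ with $|\varphi Y|<R\le|\varphi Y|+2$. Then $P$ is closed, stable and excludes $Y$, as in Property 2. It contains every $v$ with $|\varphi v|\ge2R$. Hence it contains $A^NX$ for $N=\lceil8000\,d\log(2R)\rceil$.

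To compute the certificate, factor the characteristic polynomial over $\mathbb Q$. For each non-cyclotomic irreducible factor other than $x$, test visibility by linear algebra in the number field it defines. Then approximate the roots of a visible factor. The margin in (2) lets us find, with polynomial precision, a root and a fraction with $q\le n$ and $\delta\ge|t-a/q|/n+1/(8000d)$. This is all that the construction uses.

Each of these steps takes polynomial time. The vector $\varphi$ has polynomial bit size, so $\log R$ and $N$ are polynomially bounded. The coefficients of $P$ lie in a number field of degree at most $d^2m$. ◀

**Remark.** Only $R$ and $N$ depend on $Y$. By increasing $R$, the same family of half-spaces excludes any bounded set of targets.

### 3.3 Integer instances without smaller certificates

We now construct an algebraic integer all of whose expanding conjugates need large polygons. The problem is of Fekete–Szegő type [4]. The use of Minkowski's theorem to find small integer polynomials goes back to Hilbert [7].

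▶ **Property 4.** For every large $n$ there is a monic irreducible $f\in\mathbb Z[x]$ of degree $O(n^3)$ such that:

1. every root $e^{\delta+2\pi it}$ with $\delta>0$ satisfies $\rho_n(t)>n\delta$;
2. such a root exists, and the companion matrix of $f$ is spiralling.

**Proof.** Below, $C_1,C_2,C_3$ are absolute positive integers and $c_1>0$ is an absolute constant.

*A real polynomial.* The function $1+n\rho_n$ is even, $1$-periodic and $n$-Lipschitz, with values in $[1,3/2]$. By Jackson's theorem, it is within $O(n/M)$ of a trigonometric polynomial of degree at most $M$. Symmetrizing and subtracting a constant, we get an even real trigonometric polynomial $T$ of degree at most $C_1n^2$ with
$$1+n\rho_n-1/n\le T\le1+n\rho_n .$$
By the Fejér–Riesz theorem, $T(t)=|B(e^{2\pi it})|^2$ for some $B\in\mathbb R[z]$ of degree at most $C_1n^2$ with no zero in the closed unit disc.

Since $T\ge(1+n\rho_n)(1-1/n)$, Lemma 2 gives, for large $n$,
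$$\log|B(0)|=\frac12\int_0^1\log T\ge\frac n4\int_0^1\rho_n-\frac1n\ge c_1\frac{\log n}n .$$
On the closed unit disc $|B|\le2$, so $|B'|\le2C_1n^2$ by Bernstein's inequality. Consequently, if $\lambda=e^{\delta+2\pi it}$ with $\delta>0$ and $\rho_n(t)\le n\delta$, then
$$|B(1/\lambda)|\le1+n\rho_n(t)+2C_1n^2\delta\le\exp(C_2n^2\delta).\tag{3}$$

Fix $C_3\ge16/c_1$ and put
$$m=C_3n,\qquad Q=B^m,\qquad D=C_1mn^2,\qquad L=2D+C_2mn^2.$$
Then $\deg Q\le D$ and $|Q(0)|\ge n^{16}$. Since $L$ is a constant times $n^3$, we may assume $2L\le n^4$.

*An integer polynomial.* Consider the linear map $(r,s)\mapsto Qr+z^Ds$, from pairs of real polynomials of degree $<D$ to real polynomials of degree $<2D$. It is triangular, with determinant $Q(0)^D$. The pairs whose coefficients lie in $[-n^{-8},n^{-8}]$ are mapped onto a compact symmetric convex set of volume
$$(2n^{-8})^{2D}|Q(0)|^D\ge2^{2D}.$$
By Minkowski's theorem, this set contains a nonzero $g\in\mathbb Z[z]$. For $|z|\le1$,
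$$|g(z)|\le Dn^{-8}\big(|Q(z)|+1\big)\le n^{-4}\max\big(1,|Q(z)|\big).\tag{4}$$

In particular $|g|\le2^m$ on the unit circle, so the leading coefficient of $g$ has at most $m$ prime factors. For large $n$, the interval $(L,2L]$ contains more than $m$ primes. Choose one of them, $p$, that does not divide this coefficient, and put
$$f(x)=x^p-p\,x^{\deg g}g(1/x).$$
This polynomial is monic, and irreducible by Eisenstein's criterion at $p$.

*Proof of 1.* Suppose that a root $\lambda$ has $\delta>0$ and $\rho_n(t)\le n\delta$. By (3), (4) and $p\le n^4$,
$$\exp\big((p-\deg g)\delta\big)=p\,|g(1/\lambda)|\le\exp(C_2mn^2\delta).$$
This contradicts $p-\deg g>L-2D=C_2mn^2$.

*Proof of 2.* Since $|f(0)|\ge p$, some root has modulus $>1$, and no root is a unit. A root of modulus $1$ would be a unit, with inverse $\bar\lambda$, so there is none. A real root of modulus $>1$ would have $\rho_n(t)=0$, contrary to 1.

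Finally, suppose that $\lambda^j=\mu^j$ for distinct roots $\lambda,\mu$ and some $j\ge1$. Then $\mathbb Q(\lambda^j)$ is a proper subfield of a field of prime degree, so $\lambda^j\in\mathbb Q$. All roots then have the same modulus, which is $>1$. As $p$ is odd, one of them is real, and we have just excluded this. ◀

▶ **Theorem 3.** There is $c>0$ such that, for every large $d$, some integer instance of dimension $d$ satisfying (H) has no closed linear certificate of size less than $c\,d^{1/3}$.

**Proof.** Choose $n=\Omega(d^{1/3})$ so that the polynomial $f$ of Property 4 has degree at most $d$. Let $A$ be multiplication by $x$ on $\mathbb Z[x]/(f)$, padded with a zero block to dimension $d$. Let $X$ be the class of $1$ and let $Y=0$.

Evaluation at a root of $f$ is a left-eigenvector with $\varphi X=1$. So the instance is negative and satisfies (H).

The matrix $A$ is spiralling. Given a closed linear certificate of size $k\le n/2$, Theorem 1 yields a root with $\delta>0$ and $\kappa(\lambda)\le k$. Property 1(2) then gives $\rho_n(t)\le\rho_{2k}(t)\le k\delta<n\delta$, contrary to Property 4. ◀

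### 3.4 General size of a certificate for the integer Orbit Problem

Without (H), we must also describe orbits of roots of unity with few functions.

▶ **Lemma 4.** Let $\zeta$ be a root of unity and $D=[\mathbb Q(\zeta):\mathbb Q]$. In a suitable basis of $\mathbb Q(\zeta)$, all powers $\zeta^j$ have coordinates in $\{0,\pm1\}$. For each $R>0$, a single family of at most $4D$ affine functions on $\mathbb Q(\zeta)\otimes\mathbb R$ suffices to define every half-line $[R,\infty)\,\zeta^j$.

**Proof.** If $\zeta$ has prime power order $p^a$, take the basis $\zeta^{i+p^{a-1}i'}$ with $0\le i<p^{a-1}$ and $0\le i'<p-1$. A power of $\zeta$ is either a basis vector, or minus the sum of the basis vectors with a fixed $i$.

In general, take the tensor product of these bases. It is indexed by a product $I_1\times\dots\times I_r$ of integer intervals. Up to sign, each $\zeta^j$ is the indicator vector of a box, in which each index is either fixed or ranges freely over its interval.

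For a vector $z$, let $M_l(i_1,\dots,i_l)$ be the sum of the coordinates whose index begins with $i_1,\dots,i_l$. Our family consists of the $3D$ functions $z_i$, $z_i\pm R$, and of the differences
$$M_l(i_1,\dots,i_l)-M_l(i_1,\dots,i_l+1).$$
The number of differences is $\sum_l|I_1|\cdots|I_{l-1}|(|I_l|-1)=D-1$.

Fix $j$. Require that $z$ vanish outside the box of $\zeta^j$, and that the differences vanish for each free $l$. Then each $M_l$ is determined by $M_{l-1}$, so $z$ is determined by the single number $M_0$. Since $\zeta^j$ satisfies these linear equations, they define the line $\mathbb R\zeta^j$. One inequality $\pm z_i\ge R$ cuts out the half-line. ◀

▶ **Theorem 4.** Every integer instance of dimension $d$ has a closed linear certificate of size $O(d)$. For every $d$, some integer instance has no linear certificate of size less than $d$.

**Proof.** Let $V$ be the rational span of $\{A^nX:n\ge d\}$. Its real span $V_{\mathbb R}$ is stable and is defined by at most $d$ equations. If $Y\notin V$, then $(d,V_{\mathbb R})$ is a certificate.

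Otherwise $V\neq0$, since the instance is negative. Identify $V$ with $\mathbb Q[x]/(f)$, so that $A^dX$ is $1$ and $A$ is multiplication by $x$. The monic polynomial $f$ divides the characteristic polynomial of $A$, so $f\in\mathbb Z[x]$. Also $f(0)\ne0$, because $A$ is invertible on the image of $A^d$. It suffices to find a closed stable subset of $V_{\mathbb R}$ of size $O(d)$ that contains a power of $x$ and excludes $Y$.

*Case 1: some root of $f$ is not a root of unity.* Evaluation at this root shows that the instance on $V$ satisfies (H). Theorem 2 applies.

*Case 2: $f$ has a multiple root $\zeta$ that is a root of unity.* For $u\in V$ put $w(u)=u(\zeta)$ and $z(u)=\zeta u'(\zeta)$. These maps are well defined, and they extend to linear maps $V_{\mathbb R}\to\mathbb Q(\zeta)\otimes\mathbb R$. Multiplication by $x$ sends $(w,z)$ to $(\zeta w,\zeta(w+z))$, and $x^n$ has image $(\zeta^n,n\zeta^n)$. For a large integer $R$, the set
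$$\bigcup_j\big\{u:\ w(u)=\zeta^j,\ z(u)\in[R,\infty)\,\zeta^j\big\}$$
is closed and stable, contains $x^R$, and excludes $Y$. By Lemma 4 its size is at most $7d$.

*Case 3: $f$ is a product of distinct cyclotomic polynomials.* Then $V$ is a product of cyclotomic fields. In the bases of Lemma 4, the orbit of $1$ lies in $\{0,\pm1\}^{\dim V}$. This orbit is itself a closed stable set of size at most $3d$.

For the lower bound, let $A$ be a single Jordan block with eigenvalue $2$, let $X$ be an eigenvector, and let $Y=0$. Suppose that $(N,P)$ has size less than $d$. The linear parts of its functions have a common kernel $L\neq0$, and $P+L=P$. By induction on $j$,
$$P\supseteq A^{N+j}X+L+AL+\dots+A^jL .$$
For $j=d$, the subspace $L+\dots+A^jL$ is nonzero and stable, so it contains the only eigenline $\mathbb RX$. Hence $0\in P$, a contradiction. ◀

**Remark.** The last argument explains why Theorem 2 uses algebraic coefficients. If the characteristic polynomial is irreducible and $L\ne0$ is defined over $\mathbb Q$, then $L+\dots+A^dL=\mathbb R^d$. So every linear certificate with rational coefficients has size at least $d$ in that case.

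## 4 Conclusion and future work

For integer matrices, the size of a smallest closed linear certificate is bounded in terms of the dimension alone. The worst case is $\Theta(d)$ in general. Under (H) it is $d^{1/3+o(1)}$, and a regular polygon in the plane of one left-eigenvector achieves this.

A factor $(\log d)^{1/3}$ separates Theorems 2 and 3, and we do not know which bound is closer to the truth. The optimal size of certificates with rational coefficients is also left open.
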